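# Structural Drift in FedCanon: A Sharp Threshold Between Convergence and Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedCanon lowers the cost of composite federated learning by keeping the regularizer out of the local updates. Its known guarantees contain a residual term and do not say whether the iterates converge. We determine how far they can be strengthened when gradients are exact. For convex $L$-smooth losses, a convex regularizer and $K\ge2$ local updates, the iterates converge on every coercive instance, with a suitable server step, if and only if the local step satisfies $\beta L\le 4/\big(1+\sqrt{(K^2+2)/3}\big)$. At $\beta=1/L$, five local updates are safe and six are not. Above the threshold, two strongly convex clients and an $\ell_1$ penalty of any weight can make FedCanon follow any prescribed smooth flow, including periodic and chaotic ones. Without convexity, arbitrarily small steps fail. With MCP or SCAD, arbitrary flows occur even when the objective is strongly convex. With a non-convex loss, the objective can increase forever, and we determine its worst-case growth rate up to an absolute constant.

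**Index Terms.** Federated Learning, Composite Optimization, Control Variables, Step Size Threshold, Lower Bounds.

## I. Introduction

In Federated Learning (FL), clients save communication by taking several local steps between aggregations [2]. When the model must also be sparse or otherwise structured, training becomes the composite problem [3]
$$\min_{z\in\mathbb R^d}\ \phi(z)=f(z)+h(z),\qquad f=\frac1N\sum_{i=1}^N f_i. \tag{1}$$

Zhou, Zhong, Shi, Wen and Yu [1] proposed FedCanon for (1). Each client takes $K$ gradient steps of size $\beta$, corrected by a SCAFFOLD-type control variable [4]. The server then takes one proximal step of size $\alpha$. The clients never see $h$, and [1] calls the resulting mismatch *structural drift*.

For sufficiently small steps and exact gradients, Theorem 1 of [1] bounds the averaged squared proximal gradient by $\mathcal O(1/T)+B_h$, where $B_h$ bounds the squared subgradients of $h$. Three questions remain.

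**P1: Convergence of the Iterates.** Dai, Pan and Yan [6] observe that fixed points of this type of scheme need not be stationary for (1). They and Huang, Pu and Johansson [5] obtain exact convergence by changing the algorithm. Local methods without control variables also have biased fixed points, and both convergence to these points [7] and their bias [8] have been analyzed. One might expect FedCanon likewise to settle near a solution.

**P2: The Length of the Local Phase.** The analysis in [1] requires $\beta KL<0.028$. ProxSkip [9], to which [1] relates its control variables, permits $\beta=1/L$ with many local updates. Sharper analyses of SCAFFOLD, such as [10], concern $h=0$. They do not show whether FedCanon needs a restriction on $\beta KL$.

**P3: The Objective Value without Convexity.** A residual bound on the proximal gradient does not control $\phi$. Charles and Rush [11] showed that several gradient steps can produce a non-conservative update field, so that FedAvg behaves unlike any centralized descent method. This is the closest earlier negative result known to us. It involves neither a regularizer nor control variables.

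**Contributions.** We answer the three questions for exact gradients and full participation. The results are summarized in TABLE I.

- **An Exact Threshold.** Let
$$\beta^\star=\frac{4}{L\big(1+\sqrt{(K^2+2)/3}\big)}. \tag{2}$$
On convex problems FedCanon converges for $\beta\le\beta^\star$, under arbitrary heterogeneity. For every $\beta>\beta^\star$ and every $\alpha$, it can fail. As $K\to\infty$, the local step condition of [1] can therefore be relaxed by a factor of about 254, and no further.
- **Arbitrary Dynamics.** Above the threshold, FedCanon can reproduce any smooth flow exactly. With MCP or SCAD, it can do so at arbitrarily small step sizes.
- **The Worst-Case Rate of Divergence.** Under the assumptions and step sizes of [1, Theorem 1], $\phi(z^T)$ can grow like $\alpha(\beta KL)^4B_hT$, and it cannot grow faster.

**TABLE I.** Behavior of FedCanon with exact gradients.

| Losses | Regularizer | Local step | Result |
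|---|---|---|---|
| Convex | Convex | $\beta\le\beta^\star$ | Convergence (Theorem 1) |
| Strongly convex | $\ell_1$ | Any $\beta>\beta^\star$ | Arbitrary flows (Theorem 2) |
| Strongly convex | MCP, SCAD | Arbitrarily small | Arbitrary flows (Theorem 3) |
| Non-convex | $\ell_1$ | Arbitrarily small | Linear growth of $\phi$ (Theorem 4) |

**Notation.** We write $\tau=\beta KL$ and $\|c\|_N^2=\frac1N\sum_i\|c_i\|^2$. The all-ones vector is $\mathbf 1$, and $\mathbb B$ is the closed unit ball of $\mathbb R^n$. The norm $\|\cdot\|_{C^2}$ is the supremum of a map and its first two derivatives.

## II. The Algorithm as a Dynamical System

### A. Problem Formulation

Throughout, $K\ge2$ and the following conditions from [1] hold.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $\phi^*=\inf\phi>-\infty$.

**Assumption 2.** The function $h:\mathbb R^d\to\mathbb R$ is $\rho$-weakly convex, and its subgradients satisfy $\|h'\|^2\le B_h$.

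Our examples use $h(z)=\sum_j\psi(z_j)$ with $\psi$ even and $\psi(0)=0$. For $x>0$, the derivative $\psi'(x)$ is $\kappa$ for the $\ell_1$ norm, $(\kappa-\rho x)_+$ for MCP, and $\min\{\kappa,(\kappa+\rho\kappa-\rho x)_+\}$ for SCAD. In each case $B_h=\kappa^2d$.

Exact gradients satisfy the noise assumption of [1], so the examples also limit what can be proved in its stochastic setting.

### B. The FedCanon Round Map

A *state* is $Z=(z,c_1,\dots,c_N)$ with $\sum_ic_i=0$. One round of FedCanon or FedCanon II is the map $Z^+=\mathcal T(Z)$ given by
$$\begin{aligned}
&x_i^0=z,\qquad x_i^{k+1}=x_i^k-\beta\,[\nabla f_i(x_i^k)+c_i],\\
&v_i=\frac1K\sum_{k=0}^{K-1}\nabla f_i(x_i^k),\qquad \bar v=\frac1N\sum_iv_i,\\
&z^+=\mathrm{prox}_{\alpha h}(z-\alpha\bar v),\qquad c_i^+=\bar v-v_i .
\end{aligned}\tag{3}$$

At a fixed point, $-\bar v\in\partial h(z)$ and every client ends at $x_i^K=z-\beta K\bar v$. Thus the local models can keep moving while the server model stands still. Different local steps then see different parts of the loss, which is the basis of our examples.

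### C. Reproducing a Flow

Let $V$ be a smooth vector field on $\mathbb R^n$ that vanishes outside $\mathbb B$, and let $S_\eta$ be its time-$\eta$ flow.

**Definition 1.** FedCanon *reproduces $V$ at scale $R$* on an instance if there are $\eta\in(0,1]$ and $\bar x\in\mathbb R$ such that, with $\pi(Z)=\big((z_1,\dots,z_n)-\bar x\mathbf 1\big)/R$, the following hold.

(i) A continuous map $\iota$ from $\mathbb B$ to the states satisfies $\pi\circ\iota=\mathrm{id}$ and $\mathcal T\circ\iota=\iota\circ S_\eta$.

(ii) For each $X\in\mathbb B$ there is an open set of initial states, containing one with $c^0=0$, from which
$$\|\pi(Z^0)-X\|+\sum_{t\ge0}\|\pi(Z^{t+1})-S_\eta(\pi(Z^t))\|\le\tfrac18 .$$

By (i), FedCanon contains an exact copy of $S_\eta$. In particular, it has positive topological entropy on a compact invariant set whenever the flow does.

Property (ii) gives non-convergence on an open set. Let $V$ be a unit-speed rotation on the disc of radius $3/4$, and let $\|X\|=1/2$. Then $\|\pi(Z^t)\|$ stays in $[3/8,5/8]$, and $\pi(Z^t)$ turns by the angle $\eta$ in each round, up to summable errors.

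## III. Convergence Analysis

For $0<\ell<2/\beta$, define
$$m=\frac{K^2-1}{12},\quad b=\frac{\beta(K-1)}2,\quad a_\ell=\frac1\ell-\frac\beta2,\quad \gamma(\ell)=\frac1\ell-\frac{m\beta^2}{4a_\ell}. \tag{4}$$
The inequality $\gamma(L)\ge0$ reads $(K^2-1)\beta^2L^2\le24(2-\beta L)$, which is equivalent to $\beta\le\beta^\star$.

The next lemma, proved in Appendix C, compares two states. A prefix $\delta$ denotes the difference between corresponding quantities.

**Lemma 1.** *If every $f_i$ is convex and $0<\beta<2/L$, then*
$$\begin{aligned}\langle\delta\bar v,\delta z\rangle\ge{}&\Big(\frac1L+b\Big)\|\delta\bar v\|^2+\Big(\frac1L+\frac b2\Big)\big(\|\delta c^+\|_N^2-\|\delta c\|_N^2\big)\\&+\frac b2\|\delta c^+-\delta c\|_N^2+\gamma(L)\|\delta c\|_N^2 .\end{aligned}\tag{5}$$

### A. The Threshold under Convex Settings

When $\gamma(L)\ge0$, Lemma 1 makes $\mathcal T$ an averaged operator in the norm
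$$\|Z\|_*^2=\|z\|^2/\alpha+(2/L+b)\|c\|_N^2 .$$
A degree argument supplies a fixed point. The details are in Appendix D.

**Theorem 1.** *Let all $f_i$ and $h$ be convex, and let $\phi$ be coercive. Suppose that $0<\beta\le\beta^\star$ and $0<\alpha<\bar\alpha:=2/L+\beta(K-1)$. Then, from every initial state, $Z^t$ converges to a fixed point $Z^\infty$, and*
$$\|Z^{T+1}-Z^T\|_*^2\le\frac{\|Z^0-Z^\infty\|_*^2}{\nu\,(T+1)},\qquad \nu=\min\Big\{1-\frac\alpha{\bar\alpha},\ \frac{bL}{2+bL}\Big\}.$$
*If also $\beta\le1/L$, which is automatic for $K\ge5$, then $\phi(z^\infty)-\phi^*\le2\tau^2B_h/L$.*

The admissible range includes the choice $\alpha=\beta K$ suggested in [1]. The bound on the limit involves no Polyak-Łojasiewicz constant, unlike the residual $B_h/(2\mu)$ in [1, Theorem 2].

For the converse, we use the equality case of Lemma 1. When $\gamma<0$, the control variables create negative curvature that cancels the strong convexity of the losses. A small perturbation then dictates the motion. The proof is in Appendices E and F.

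**Theorem 2.** *Let $\beta>\beta^\star$, and let $\alpha,\kappa,R_0>0$ and $V$ be arbitrary. There are two strongly convex, $L$-smooth, $C^2$ losses on $\mathbb R^{3n+1}$ for which FedCanon with $h=\kappa\|\cdot\|_1$ reproduces $V$ at a scale $R\ge R_0$.*

In particular, in dimension seven the iterates can circle forever, with arbitrarily large radius, from an open set of initial states.

**Remark 1.** The instance depends on the step sizes and on $\kappa$, and it may be badly conditioned. The threshold in $\beta$ is exact. We do not claim that $\bar\alpha$ is the largest admissible server step.

### B. Failure under Non-Convex Settings

A concave part of the regularizer can supply the negative curvature instead. Neither heterogeneity nor a long local phase is then needed, as Appendix G shows.

**Theorem 3.** *Let $h$ be MCP or SCAD with $\kappa,\rho>0$. Suppose that $L\ge2\rho$, $0<\alpha\rho<1$ and $0<\beta K\rho\le1/2$. For every $V$ there is a single $L$-smooth loss on $\mathbb R^{3n+1}$ such that $f$ and $\phi$ are strongly convex and FedCanon reproduces $V$ at some scale.*

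For non-convex losses, even boundedness fails. The lower bound below converts local motion into a constant force on one coordinate. For the upper bound, we show that $\bar v$ agrees, to second order in $\tau$, with the gradient of an average of Moreau envelopes. Both parts are proved in Appendix H.

**Theorem 4.** *There is an absolute constant $c_1>0$ for which the following hold.*

*(a) For every $\alpha,\kappa>0$ and $0<\tau\le1$, there is a single bounded, nonnegative, $L$-smooth loss in dimension $d=\mathcal O(\tau^{-4})$ such that, with $h=\kappa\|\cdot\|_1$ and every $z^0$ near the origin,*
$$\phi(z^T)\ge c_1\,\alpha\tau^4B_hT\qquad\text{for all }T\ge1 .$$

*(b) If $\alpha(\rho+L)\le1/2$ and $\tau\le1/36$, then every run on every instance satisfies*
$$\phi(z^T)-\phi^*+\frac1{5\alpha}\sum_{t<T}\|z^{t+1}-z^t\|^2\le C_0+14\,\alpha\tau^4B_hT,$$
*where $C_0=\frac98\big[\phi(z^0)-\phi^*+2\beta KB_h+\frac92\alpha\tau^2\|c^1-c^0\|_N^2\big]$.*

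The step sizes of [1, Theorem 1] satisfy the conditions of both parts. In that range, the worst-case asymptotic growth of $\phi$ per round is $\Theta(\alpha\tau^4B_h)$.

**Remark 2.** These examples are consistent with the residual bounds of [1]. They show that its Theorem 1 cannot be strengthened to give convergent iterates, bounded iterates or a bounded objective. In part (a) the loss is bounded, so the term that diverges is the regularizer itself.

## IV. A Numerical Example

The mechanism of Theorem 2 can be checked by hand. Take $\beta=1$ and $K=6$. At local step $k$, let two clients see the convex losses $\frac12(y\mp s_kX)^2$. Hold $X=1$ fixed, start from $y=0$, and use the controls $\mp1$. TABLE II follows the first client, and the second is its mirror image in $y$.

**TABLE II.** One round of the first client.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | Mean |
|---|---|---|---|---|---|---|---|
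| $s_k$ | 1.5 | 3 | 3.5 | 3 | 1.5 | −1 | |
| $y^k$ | 0 | 2.5 | 4 | 4.5 | 4 | 2.5 | |
| $\partial_y$ | −1.5 | −0.5 | 0.5 | 1.5 | 2.5 | 3.5 | 1 |
| $\partial_X$ | 2.25 | 1.5 | −1.75 | −4.5 | −3.75 | 3.5 | −11/24 |

Both clients return to $y=0$, and their controls are unchanged. Every loss is minimized at the origin. Yet the mean derivative in $X$ is $\gamma(1)=-11/24$, so the server moves $X$ away from the origin. For $K=5$, the corresponding coefficients are $s=(1,2,2,1,-1)$, and the mean is exactly zero.

## V. Conclusion

With exact gradients, FedCanon converges on convex problems up to the local step size (2), and beyond it the method can follow any smooth flow. In the non-convex class there is no safe constant step size, and the worst-case growth of the objective has order $\alpha(\beta KL)^4B_h$ per round. The exact range of server steps and the effects of noise and partial participation remain open.

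## Appendix A: Relationship with Other Algorithms and Techniques

*1) Local methods without controls.* If the controls are held at zero, (6) below makes the round map averaged for every $K$, $\beta<2/L$ and $\alpha<\bar\alpha$. This case also follows from the composition rule for averaged operators [12]; see [7] for this viewpoint in FL. The instability in Theorem 2 therefore requires the controls.

*2) SCAFFOLD.* For $h=0$ and convex losses with $\beta<2/L$, the local iterates at a fixed point coincide. Our construction does not apply to that case.

*3) Borrowed ideas.* Reading a worst case from a tight inequality is standard in performance estimation [13]. Cycles were used to prove limits of the heavy-ball method in [14]. Embedding arbitrary flows follows the spirit of [15], [16]. Producing net motion from two inputs that are out of phase comes from nonholonomic control [17]. The modified objective in Appendix H is a form of backward error analysis [18].

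## Appendix B: Technical Lemmas

**Lemma 2.** *For any $r,\upsilon>0$ there is a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ near the origin, vanishes for $\|\xi\|\ge r$, and satisfies $\|\xi\|\|\nabla\chi(\xi)\|+\|\xi\|^2\|\nabla^2\chi(\xi)\|\le\upsilon$.*

*Proof.* Take $\chi(\xi)=\chi_0(\upsilon'\log(\|\xi\|/r))$ with $\upsilon'>0$ small. Here $\chi_0$ is smooth and monotone, equals $1$ on $(-\infty,-1]$, and vanishes on $[0,\infty)$. ∎

**Lemma 3.** *The flow of a smooth, compactly supported vector field satisfies $\|S_t-\mathrm{id}\|_{C^2}\le M(e^{M|t|}-1)$ for some $M$.*

*Proof.* Apply Grönwall's inequality to the flow and its first two variational equations. ∎

**Lemma 4.** *For $0<s<1/L$, let $e_s(z)=\min_u\{f(u)+\|u-z\|^2/(2s)\}$, and let $e_0=f$. Then $\nabla e_s(z)=\nabla f(z-s\nabla e_s(z))$, this gradient is $L/(1-sL)$-Lipschitz, and*
$$0\le f(z)-e_s(z)\le\frac{s\|\nabla f(z)\|^2}{2(1-sL)} .$$

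*Proof.* The inner problem is strongly convex, and $\nabla e_s(z)=(z-u)/s=\nabla f(u)$ at its minimizer $u$. This gives the identity, which implies the Lipschitz bound. For the last claim, use $f(u)\ge f(z)+\langle\nabla f(z),u-z\rangle-\frac L2\|u-z\|^2$. ∎

## Appendix C: Proof of Lemma 1

Fix a client and drop its index. Let $u^k=\delta\nabla f_i(x^k)$ and $\tilde k=k-\frac{K-1}2$. Over $k=0,\dots,K-1$, the mean of $\tilde k$ is $0$ and the mean of $\tilde k^2$ is $m$. Put
$$U=\frac1K\sum_k\|u^k\|^2,\qquad e=\frac1K\sum_k\tilde k\,u^k .$$
Bessel's inequality gives $U\ge\|\delta v\|^2+\|e\|^2/m$.

We have $\delta x^k=\delta z-\beta\sum_{j<k}u^j-k\beta\,\delta c$ and $2\sum_{j<k}\langle u^j,u^k\rangle=K^2\|\delta v\|^2-KU$. Therefore
$$\frac1K\sum_k\langle u^k,\delta x^k\rangle=\langle\delta v,\delta z\rangle-\frac{\beta K}2\|\delta v\|^2+\frac\beta2U-b\langle\delta v,\delta c\rangle-\beta\langle e,\delta c\rangle .$$
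The left side is at least $U/L$, because gradients of convex $L$-smooth functions are $1/L$-cocoercive. Insert the bound on $U$, use $a_L+\beta K/2=1/L+b$, and minimize over $e$. This gives
$$\langle\delta v,\delta z\rangle\ge\Big(\frac1L+b\Big)\|\delta v\|^2+b\langle\delta v,\delta c\rangle-\frac{m\beta^2}{4a_L}\|\delta c\|^2 . \tag{6}$$

Now average over clients. Since $\delta v_i=\delta\bar v-\delta c_i^+$ and the controls sum to zero,
$$\frac1N\sum_i\|\delta v_i\|^2=\|\delta\bar v\|^2+\|\delta c^+\|_N^2,$$
$$\frac2N\sum_i\langle\delta v_i,\delta c_i\rangle=\|\delta c^+-\delta c\|_N^2-\|\delta c^+\|_N^2-\|\delta c\|_N^2 .$$
Substitution yields (5). ∎

## Appendix D: Proof of Theorem 1

*Step 1: Averagedness.* Monotonicity of $\partial h$ gives $\langle\delta z-\alpha\delta\bar v-\delta z^+,\delta z^+\rangle\ge0$. With $J=\delta z^+-\delta z$, this reads
$$\frac1\alpha\big(\|\delta z\|^2-\|\delta z^+\|^2-\|J\|^2\big)\ge2\langle\delta\bar v,\delta z\rangle+2\langle\delta\bar v,J\rangle .$$
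Apply (5), drop the term with $\gamma(L)\ge0$, and use $\bar\alpha\|\delta\bar v\|^2+2\langle\delta\bar v,J\rangle\ge-\|J\|^2/\bar\alpha$. We obtain
$$\|\delta Z^+\|_*^2\le\|\delta Z\|_*^2-\nu\|\delta Z^+-\delta Z\|_*^2 . \tag{7}$$

*Step 2: Location of fixed points.* At a fixed point, $\|x_i^K-z\|\le\beta K\sqrt{B_h}$. Client $i$ runs gradient descent on the convex function $F=f_i+\langle c_i,\cdot\rangle$. With $g^k=\nabla F(x^k)$ and $k<K$,
$$\langle g^k,x^k-x^K\rangle\ge F(x^k)-F(x^K)\ge\beta(1-\beta L/2)\|g^k\|^2 .$$
If $\beta\le1/L$, it follows that $\|x^{k+1}-x^K\|\le\|x^k-x^K\|$. For any $\beta<2/L$, each step multiplies this distance by at most $1+2/(2-\beta L)$. Hence $\|x_i^k-z\|\le C\beta K\sqrt{B_h}$, where $C$ is bounded over $\beta\le\beta^\star$ and $C=2$ for $\beta\le1/L$.

For every $y$, convexity and smoothness give
$$f_i(y)\ge f_i(z)+\langle\nabla f_i(x_i^k),y-z\rangle-\tfrac L2\|x_i^k-z\|^2 .$$
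Average over $i$ and $k$, and add $h(y)\ge h(z)-\langle\bar v,y-z\rangle$. The result is
$$\phi(z)-\phi^*\le C^2\tau^2B_h/(2L). \tag{8}$$
Coercivity now bounds $z$, then all $x_i^k$, and then $c_i=\bar v-v_i$. These bounds are uniform over local steps in $[0,\beta^\star]$.

*Step 3: Existence.* The fixed points do not depend on $\alpha$, so take $\alpha=1/L$ in this step. Deform $\mathcal T$ by decreasing the local step to zero, and call the resulting map $\mathcal T_0$. By Step 2, the fixed points stay bounded.

Next deform $\mathcal T_0$ to zero through $s\mathcal T_0$, $s\in[0,1]$. The $z$-component of $\mathcal T_0$ is the proximal gradient map, which is nonexpansive and fixes a minimizer $z^*$. For $s<1$, a fixed point of $s\mathcal T_0$ satisfies
$$\|z-z^*\|\le s\|z-z^*\|+(1-s)\|z^*\| .$$
Thus $z$ is bounded, and so is $c_i=s(\nabla f(z)-\nabla f_i(z))$. By homotopy invariance, $\mathrm{id}-\mathcal T$ has Brouwer degree one on a large ball. Hence a fixed point exists.

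*Step 4: Convergence.* By (7), the distance to each fixed point is non-increasing, and the step lengths are square-summable. A cluster point therefore exists and is a fixed point, and the whole sequence converges to it. Applying (7) to consecutive states shows that the step lengths are non-increasing, which gives the rate. The last claim is (8) with $C=2$. ∎

## Appendix E: Giving Each Local Step Its Own Loss

This construction serves Theorems 2 and 3. Write $z=(x,y,q,w)$ with $x,y,q\in\mathbb R^n$ and $w\in\mathbb R$. The block $x$ carries the flow, $y$ interacts with the controls, $q$ stores a value within a round, and $w$ counts the local steps. Let
$$P(\lambda)=\frac1K\sum_{k=0}^{K-1}(1-\beta\lambda)^k=\frac{1-(1-\beta\lambda)^K}{\beta K\lambda},$$
which lies in $(0,1)$ for $0<\beta\lambda<2$.

*1) A reference trajectory.* Fix $\epsilon\in(0,1]$ and $0<\lambda<1/\beta$. Suppose that $\psi''=-\rho$ within distance $r_0/\epsilon$ of a point $\bar x$, where $\rho=0$ for the $\ell_1$ norm. Set
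$$D=\mathrm{diag}(\epsilon I_n,I_{2n+1}),\quad \bar z=(\bar x\mathbf 1,0,0,0),\quad g=\Big(\frac{\psi'(\bar x)}{P(\lambda\epsilon^2)}\mathbf 1,\,0,\,0,\,\frac\kappa2\Big),$$
$$Q_0(\xi)=\tfrac\lambda2\|\xi\|^2,\qquad f_0(z)=Q_0(D(z-\bar z))-\langle g,z\rangle .$$
Let $p_0=\bar z$ and $p_{k+1}=p_k-\beta\nabla f_0(p_k)$. The mean gradient over $k<K$ is
$$v_0=-\big(\psi'(\bar x)\mathbf 1,\,0,\,0,\,\kappa P(\lambda)/2\big).$$
The $w$-coordinates of the $p_k$ increase strictly and do not depend on $\epsilon$. Take $\chi$ from Lemma 2, with support radius below half their smallest gap.

*2) The losses.* Write $\xi=(X,y,q,w)$. Let each $Q_i^k$ be a quadratic form in $(X,y)$ plus $\frac\lambda2(\|q\|^2+w^2)$. For $\zeta>0$ and a map $W:\mathbb R^n\to\mathbb R^n$ with $\|W\|_{C^2}\le1$, define
$$\tilde Q_i^k=Q_i^k+\zeta\,1_{\{k=0\}}\langle q,W(X)\rangle+\zeta\,1_{\{k=K-1\}}\langle q,X\rangle,$$
$$f_i(z)=f_0(z)+\sum_{k=0}^{K-1}\big[\chi\cdot(\tilde Q_i^k-Q_0)\big]\big(D(z-p_k)\big). \tag{9}$$
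The summands have disjoint supports. By the product rule, $\nabla^2f_i=D\mathcal HD$, where at each point, for some $k$,
$$\mathcal H=(1-\chi)\nabla^2Q_0+\chi\nabla^2Q_i^k+\mathcal O(\upsilon)+\mathcal O_\chi(\zeta). \tag{10}$$
The errors can be made arbitrarily small by choosing first $\upsilon$ and then $\zeta$, uniformly in $\epsilon$ and $W$.

*3) The round map.* Put $\xi_i^k=D(x_i^k-p_k)$, $c_i=D\hat c_i$ and $v_i=v_0+D\hat v_i$. While each $\xi_i^k$ lies inside the region where $\chi=1$,
$$\xi_i^{k+1}=\xi_i^k-\beta D^2\big[\nabla\tilde Q_i^k(\xi_i^k)+\hat c_i\big],\qquad \hat v_i=\frac1K\sum_k\nabla\tilde Q_i^k(\xi_i^k). \tag{11}$$
The scalar proximal map sends $[-\alpha\kappa,\alpha\kappa]$ to zero, and the last $2n+1$ entries of $v_0$ have size at most $\kappa/2$. Let $\hat v$ be the mean of the $\hat v_i$. When $\xi^0=(X,y,q,w)$ and $\hat v$ are small, the server step is therefore
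$$(1-\alpha\rho)X^+=X-\alpha\epsilon^2\hat v_X,\qquad (y,q,w)^+=0 . \tag{12}$$

We have $\|\nabla\tilde Q_i^k(\xi)\|\le M\|\xi\|+\zeta$ for a constant $M$. So, for small $\zeta$, (11) and (12) hold for all $(\xi^0,\hat c)$ in a ball $\mathcal U$ about zero. This ball can be chosen uniformly in $\epsilon$, in $W$, and over bounded families of forms $Q_i^k$.

*4) The effect of $W$.* Suppose that $q=0$ initially and that the $q$-components of the controls vanish. The first added term then affects only $q$, giving $q^1=-\beta\zeta W(X)$ and $q^{K-1}=(1-\beta\lambda)^{K-2}q^1$. The second adds $\zeta q^{K-1}$ to the last $X$-gradient, and no gradient is evaluated after that step.

Hence the two terms leave the $y$- and $w$-components of $\hat v_i$ unchanged, and they add to its $X$-component exactly
$$-\omega W(X),\qquad \omega=\beta\zeta^2(1-\beta\lambda)^{K-2}/K>0 . \tag{13}$$

## Appendix F: Proof of Theorem 2

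*Step 1: The losses.* Since $\beta>\beta^\star$, there is $\ell<\min\{L,2/\beta\}$ with $\gamma:=\gamma(\ell)<0$. With $\tilde k=k-\frac{K-1}2$, define
$$\theta=\frac\beta{2a_\ell},\quad u_k=1+\theta\tilde k,\quad y_k=\frac{\beta\theta\,k(K-k)}2,\quad s_k=y_k-\frac{u_k}\ell .$$
Then $y_0=0$ and $y_{k+1}=y_k-\beta(u_k-1)$. The means of $y_k$ and $\tilde ky_k$ are $\beta\theta m$ and $\beta\theta m/2$. Hence
$$-\frac1K\sum_ks_ku_k=\frac{1+\theta^2m}\ell-\beta\theta m-\frac{\beta\theta^2m}2=\gamma . \tag{14}$$

Label the clients by $\pm$. Apply Appendix E with $\lambda=\frac12\min\{\ell,1/\beta\}$, $\bar x=1/\epsilon$, $r_0=1/2$ and
$$Q_\pm^k=\frac\ell2\|y\mp s_kX\|^2+\frac\mu2\|X\|^2+\frac\lambda2(\|q\|^2+w^2),\qquad \mu\in\big[|\gamma|/2,\,2|\gamma|\big].$$
These Hessians are bounded and uniformly positive definite, and their $(y,q,w)$-blocks are at most $\ell I$.

By (10), for small $\upsilon$ and $\zeta$, the matrix $\mathcal H$ is also bounded and uniformly positive definite, and its $(y,q,w)$-block is at most $\frac{\ell+L}2I$. The other blocks of $D\mathcal HD$ are $\mathcal O(\epsilon)$. Thus $f_\pm$ are strongly convex and $L$-smooth for small $\epsilon$.

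*Step 2: Contraction of the other variables.* Write $\hat c_\pm=\pm\hat c$ and $E=(y,q,w,\hat c)$, so that a state is a pair $(X,E)$. The control update is $\hat c^+=(\hat v_--\hat v_+)/2$.

Equations (11) and (12) make sense at $\epsilon=\zeta=0$. There, the derivative of $E^+$ with respect to $E$ acts as follows:

- The new values of $y,q,w$ are zero.
- The component $\hat c_y$ is multiplied by $1-P(\ell)$.
- The components $\hat c_q$ and $\hat c_w$ are multiplied by $1-P(\lambda)$.
- The new $\hat c_X$ does not depend on the old $\hat c_X$.

This matrix is triangular, with eigenvalues in $[0,1)$, and it is independent of $\mu$. It is therefore a contraction in some norm $|\cdot|$.

The derivative of the round map is a polynomial in $\epsilon$ and the Hessians of the $\tilde Q_\pm^k$. Consequently, for small $\zeta$ and $\epsilon$, any two states in $\mathcal U$ with the same $X$ satisfy
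$$|\delta E^+|\le\varrho\,|\delta E|,\qquad \|\delta X^+\|\le M\epsilon^2|\delta E|, \tag{15}$$
where $\varrho<1$ and $M$ are independent of $\epsilon$, $\mu$ and $W$. Fix such a $\zeta>0$.

*Step 3: Cancelling the strong convexity.* Call a state *symmetric* if $y=q=w=0$ and $\hat c=(0,e,0,0)$. From such a state, the two local trajectories are mirror images under $y\mapsto-y$, so the next state is symmetric. By (11)–(13),
$$e^+=A_1e+A_2X,\qquad X^+=X-\alpha\epsilon^2\big[A_3e+A_4X-\omega W(X)\big], \tag{16}$$
where the scalars $A_j$ are polynomials in $\epsilon$ and $\mu$.

At $\epsilon=0$ we have $A_1=1-P(\ell)\in(0,1)$. If also $e=-X$, client $+$ visits $y^k=y_kX$ with $y$-gradients $u_kX$, so $e^+=-X$. By (14), its mean $X$-gradient without the term in $W$ is $(\gamma+\mu)X$. Thus, at $\epsilon=0$,
$$\frac{A_2}{1-A_1}=-1,\qquad \frac{A_3A_2}{1-A_1}+A_4=\gamma+\mu .$$
The last expression changes sign on the interval allowed for $\mu$. For each small $\epsilon>0$, we can therefore choose $\mu$ so that
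$$\frac{A_3A_2}{1-A_1}+A_4=0 . \tag{17}$$

*Step 4: Inserting the flow.* For a small $r>0$ chosen below, let $S(X)=rS_\eta(X/r)$. Define
$$C=A_2\sum_{j\ge0}A_1^j\,S^{-j-1},\qquad W=\frac1\omega\Big[A_3C+A_4\,\mathrm{id}+\frac{S-\mathrm{id}}{\alpha\epsilon^2}\Big].$$
By (17),
$$A_3C+A_4\,\mathrm{id}=A_3A_2\sum_{j\ge0}A_1^j\,(S^{-j-1}-\mathrm{id}).$$
Lemma 3 shows that the last series converges in $C^2$ for small $\eta$ and tends to zero as $\eta\to0$. Choosing $\eta$ last, we obtain $\|W\|_{C^2}\le1$. We may also assume that $C$ is $2$-Lipschitz and that $\|C(X)\|\le2\max\{r,\|X\|\}$.

Since $C\circ S=A_1C+A_2\,\mathrm{id}$, equation (16) maps the symmetric state with $e=C(X)$ to the one with $X^+=S(X)$ and $e^+=C(X^+)$. For small $r$, these states lie in $\mathcal U$ whenever $\|X\|\le2r$. This proves (i), with $\pi=X/r$ and $R=r/\epsilon$.

*Step 5: An open set of initial states.* Let $\Gamma(X)$ be the value of $E$ at the symmetric state with $e=C(X)$, and let $d_t=|E^t-\Gamma(X^t)|$. By (15) and the Lipschitz bound on $C$, while the states remain in $\mathcal U$,
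$$\|X^{t+1}-S(X^t)\|\le M\epsilon^2d_t,\qquad d_{t+1}\le(\varrho+M'\epsilon^2)\,d_t .$$
Start sufficiently near $(X,0)$, where $\|X\|\le r$. Then $d_0=\mathcal O(r)$. For small $\epsilon$, the $d_t$ decay geometrically and
$$\sum_t\|X^{t+1}-S(X^t)\|=\mathcal O(\epsilon^2r)\le r/16 .$$
Since $\|S(X)\|\le\max\{r,\|X\|\}$, induction gives $\|X^t\|\le2r$ and $|E^t|=\mathcal O(r)$. The constants do not depend on $\epsilon$, so a fixed small $r$ keeps the orbit in $\mathcal U$. This proves (ii).

The parameters are chosen in the order $\ell,\lambda,\upsilon,\zeta,r,\epsilon,\mu,\eta$. In particular, we may require $\epsilon\le r/R_0$. ∎

## Appendix G: Proof of Theorem 3

Choose $\lambda\in(0,1/\beta)$ with $(1-\beta\lambda)^K=1-\beta K\rho$, that is, $\lambda P(\lambda)=\rho$. Since $1>P(\lambda)>(1-\beta\lambda)^K\ge\frac12$, we have $\rho<\lambda<2\rho\le L$.

Apply Appendix E with $N=1$, $\epsilon=1$, $Q^k=Q_0$, and $\bar x$ inside the interval where $\psi''=-\rho$. For small $\zeta$, the eigenvalues of $\nabla^2f$ lie in a compact subinterval of $(\rho,L)$. Hence $f$ and $\phi$ are strongly convex.

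From $y=q=w=0$, equations (11) and (13) give $\hat v_X=\rho X-\omega W(X)$. Then (12) becomes
$$X^+=X+\frac{\alpha\omega}{1-\alpha\rho}\,W(X).$$
Let $S(X)=rS_\eta(X/r)$ with $r$ small, and put $W=\frac{1-\alpha\rho}{\alpha\omega}(S-\mathrm{id})$. Lemma 3 gives $\|W\|_{C^2}\le1$ for small $\eta$. Thus $X^+=S(X)$, which proves (i).

From any nearby initial point, one round sets $y,q,w$ to zero, and all later rounds follow $S$ exactly. The error in the first round is arbitrarily small by continuity. This proves (ii). ∎

## Appendix H: Proof of Theorem 4

*1) Lower bound.* Use one coordinate $x$ and three blocks of $n$ coordinates, so that $d=3n+1$. Let $w,q_1,q_2$ be the block sums divided by $\sqrt n$, and write $q=q_1+\mathrm iq_2$. The four linear functionals $x,w,q_1,q_2$ are orthonormal. Put
$$G=\kappa\sqrt n,\qquad r=\beta KG,\qquad A=c_0\tau G=c_0Lr,$$
$$f=H(w)+A\,\chi_1(q/r)\,\mathrm{Re}\big(\bar q\,e^{\mathrm i(w-x)/r}\big).$$
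Here $\chi_1$ is a fixed smooth bump equal to $1$ on the unit disc. The function $H$ is smooth and bounded, with $H'=-G$ on $[0,r]$ and $|H''|\le L/2$.

The second term is $Ar$ times a fixed function of $(x,q,w)/r$ with bounded Hessian. It is therefore $L/2$-smooth for a small absolute constant $c_0\le1/2$. Thus $f$ is bounded and $L$-smooth, and adding a constant makes it nonnegative.

Start a round with $x\ge0$ and all blocks zero, and let $\varphi_k=(w^k-x^k)/r$. While $|q^k|<r$ and $w^k\in[0,r]$, the local updates are
$$q^{k+1}=q^k-\beta Ae^{\mathrm i\varphi_k},\quad w^{k+1}=w^k+\beta(G-F_k),\quad x^{k+1}=x^k+\beta F_k,$$
where
$$F_k=\frac{A^2}{KG}\sum_{j<k}\sin(\varphi_k-\varphi_j),\qquad \varphi_{k+1}-\varphi_k=\frac1K\Big(1-\frac{2F_k}G\Big).$$
By induction, $0\le F_k\le A^2/G\le G/4$, and each phase increment lies in $[\frac1{2K},\frac1K]$. Also $|q^k|\le\beta KA\le r/2$ and $w^k\in[0,r]$, so the formulas hold throughout the round.

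Since $\sin t>t/2$ on $(0,1]$,
$$\bar F:=\frac1K\sum_kF_k>\frac{A^2}{4K^3G}\cdot\frac{K(K^2-1)}6\ge\frac{A^2}{32G}=\frac{c_0^2\tau^2\kappa\sqrt n}{32}.$$
Choose $n=\lceil 64^2/(c_0\tau)^4\rceil$, so that $\bar F>2\kappa$.

Every block entry of $\bar v$ has size at most $\max\{G-\bar F,A\}/\sqrt n<\kappa$. The server therefore returns the blocks to zero and sets
$$x^+=x+\alpha(\bar F-\kappa)>x+\alpha\kappa .$$
These inequalities are strict, so every $z^0$ near the origin reaches this ray in one round, with $x>\alpha\kappa$. Hence $\phi(z^T)\ge\alpha\kappa^2T=\alpha B_hT/d$. Since $d=\mathcal O(\tau^{-4})$, part (a) follows.

*2) Upper bound.* Using Lemma 4, define
$$\tilde f=\frac1K\sum_{k=0}^{K-1}e_{k\beta},\quad \tilde\phi=\tilde f+h,\quad G_t=\frac{z^t-z^{t+1}}\alpha,\quad d_t=\|c^{t+1}-c^t\|_N .$$

We first compare $\bar v$ with $\nabla\tilde f(z)$ in round $t$. The local directions $g_i^k=\nabla f_i(x_i^k)+c_i$ have mean $\Delta_i=\bar v-(c_i^+-c_i)$. Let $M_i=\max_{k<K}\|g_i^k\|$ and $M=\frac1N\sum_iM_i$. Smoothness gives $\|g_i^k-\Delta_i\|\le\tau M_i$. Consequently,
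$$\|\bar v\|\le M\le\frac{\|\bar v\|+d_t}{1-\tau},\qquad \|\nabla f(z)-\bar v\|\le\tau M,$$
$$\|x_i^k-(z-k\beta\bar v)\|\le k\beta\big(\tau M_i+\|c_i^+-c_i\|\big).$$

For $p_k=\nabla e_{k\beta}(z)=\nabla f(z-k\beta p_k)$, we have $\|p_k-\bar v\|\le\tau\|p_k\|+\tau M$. Thus $\|p_k-\bar v\|\le2\tau M/(1-\tau)$. Comparing both $\bar v$ and $\nabla\tilde f(z)$ with $\frac1K\sum_k\nabla f(z-k\beta\bar v)$ gives
$$\|\bar v-\nabla\tilde f(z)\|\le\frac\tau2\Big(\tau M+d_t+\frac{2\tau M}{1-\tau}\Big)\le2\tau^2\big(\sqrt{B_h}+\|G_t\|\big)+\tau d_t . \tag{18}$$
The last step uses $\tau\le1/36$ and $G_t-\bar v\in\partial h(z^{t+1})$.

Next we bound $d_t$. For two inputs to client $i$, the local recursion gives $\|\delta v_i\|\le(L\|\delta z\|+\tau\|\delta c_i\|)/(1-\tau)$. Subtracting the client mean does not increase $\|\cdot\|_N$, and $\alpha L\le\frac12$. Hence $d_{t+1}\le\frac23\|G_t\|+\frac13d_t$. Squaring and summing yields
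$$\sum_{t<T}d_t^2\le\tfrac32d_0^2+\sum_{t<T}\|G_t\|^2 . \tag{19}$$

The function $\tilde f$ is $2L$-smooth, and $\alpha(2L+\rho)\le1$. The descent lemma and the weak subgradient inequality at $z^{t+1}$ therefore give
$$\begin{aligned}\tilde\phi(z^{t+1})-\tilde\phi(z^t)&\le\alpha\langle\bar v-\nabla\tilde f(z^t),G_t\rangle-\tfrac\alpha2\|G_t\|^2\\&\le\alpha\|\bar v-\nabla\tilde f(z^t)\|^2-\tfrac\alpha4\|G_t\|^2 .\end{aligned}$$
Sum over $t$, and use (18), (19), $\tilde\phi\le\phi$ and $12\tau^4+3\tau^2\le\frac1{20}$. We obtain
$$\tilde\phi(z^T)+\frac\alpha5\sum_{t<T}\|G_t\|^2\le\phi(z^0)+\tfrac92\alpha\tau^2d_0^2+12\alpha\tau^4B_hT . \tag{20}$$

Finally, moving a distance $s\ge0$ along $-\nabla f(z)$ shows that
$$\phi^*\le\phi(z)-s\big(\|\nabla f(z)\|-\sqrt{B_h}\big)+Ls^2/2 .$$
Hence $\|\nabla f\|^2\le2B_h+4L(\phi-\phi^*)$. Lemma 4 gives $\phi-\tilde\phi\le\beta K\|\nabla f\|^2$, so
$$\tilde\phi-\phi^*\ge\tfrac89(\phi-\phi^*)-2\beta KB_h .$$
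Substituting this into (20) and multiplying by $9/8$ proves part (b). ∎
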